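# Critical angles between two polyhedral cones: nearly sharp cardinality estimates

Claude

*Autonomous unpublished manuscript*

**Abstract** Seeger and Sossa (TOP 24:44–65, 2016) bounded the number of critical angles between two polyhedral cones in terms of generators and in terms of faces. We construct examples showing that these bounds leave little room for improvement when the ambient dimension is large enough. Let $M(p,q)$ be the largest number of critical angles between cones with $p$ and $q$ generators, in any ambient dimension, and let $m=\min\{p,q\}$. We prove that, as $m\to\infty$,
$$(1-o(1))\,\frac{m}{\log_2\ln m}\,2^{p+q}\;\le\; M(p,q)\;\le\;\frac m2\,2^{p+q}.$$
The lower bound comes from simplicial cones in $\mathbb R^{p+q}$. It exceeds the known maximum for cones with orthogonal generators by a factor $m^{1-o(1)}$. For pointed cones, the facial bound can be halved up to an additive $1$, but it cannot be divided by more than $3$, even for cones of arbitrarily large dimension. The bound for a cone and a ray in $\mathbb R^n$ is asymptotically attained when $p-n\le(1-\delta)p/\log_2\ln p$, with $\delta>0$ fixed.

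**Keywords** Critical angle · Angular spectrum · Polyhedral cone · Simplicial cone · Equilibrium point · Eigenvalue complementarity

**Mathematics Subject Classification** 15A18 · 52A40 · 52B05 · 90C26 · 90C33

## 1 Introduction

This work concerns the size of the angular spectrum of a pair of polyhedral cones. Let $P,Q$ be closed convex cones in $\mathbb R^n$, different from $\{0\}$ and from $\mathbb R^n$, and let $P^*,Q^*$ be their positive dual cones. The following notion is due to Seeger and Sossa (2016). It extends the single-cone notion of Iusem and Seeger (2005).

**Definition 1.1** Two unit vectors $u\in P$ and $v\in Q$ form a *critical pair* of $(P,Q)$ if
$$v-\langle u,v\rangle u\in P^*,\qquad u-\langle u,v\rangle v\in Q^*. \tag{1}$$
The number $\arccos\langle u,v\rangle$ is then a *critical angle*. The set of critical angles is denoted by $\Gamma(P,Q)$.

The system (1) expresses stationarity for the problem of maximizing the angle between the two cones. Algorithms for that problem are developed in de Oliveira et al. (2023) and Barbarino et al. (2025). Note that $\Gamma(P,Q)$ does not change if the ambient space is enlarged.

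Suppose that $P$ and $Q$ are polyhedral, with $p$ and $q$ generators. Seeger and Sossa (2016, formula (38), Remark 7.5 and Corollary 7.7) obtain three estimates:
$$\operatorname{card}[\Gamma(P,Q)]\le B(P,Q):=2\sum_{F}\sum_{E}\min\{\dim F,\dim E\}, \tag{2}$$
$$\operatorname{card}[\Gamma(P,Q)]\le\sum_{k=1}^n\sum_{l=1}^n\binom pk\binom ql(k+l), \tag{3}$$
$$\operatorname{card}[\Gamma(P,\vec v)]\le\sum_{k=1}^n\binom pk. \tag{4}$$
Here $F$ and $E$ range over the nonzero faces of $P$ and $Q$, and $\vec v$ is a ray.

The estimates (2) and (3) count all the eigenvalues of certain matrix pencils and ignore the sign conditions on the eigenvectors. One might therefore expect a large loss, and Seeger and Sossa regard (2) as coarse. The next three theorems limit how far the estimates can be improved.

Let $M(p,q)$ be the maximum of $\operatorname{card}[\Gamma(P,Q)]$ over all $n$ and all cones generated by $p$ and $q$ vectors, respectively. A cone is *simplicial* if it is generated by linearly independent vectors.

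**Theorem 1.2** *Let $m=\min\{p,q\}$. Then*
$$(1-o(1))\,\frac{m}{\log_2\ln m}\,2^{p+q}\le M(p,q)\le\frac m2\,2^{p+q},$$
*where $o(1)$ tends to zero as $m\to\infty$, uniformly in $\max\{p,q\}$. The lower bound is achieved by simplicial cones in $\mathbb R^{p+q}$.*

For $p=q$, the right-hand side of (3) is at most $p4^p$. When $n\ge2p$, it can therefore be lowered by at most a factor $(1+o(1))\log_2\ln p$. For the estimate (2), there is no logarithmic gap.

**Theorem 1.3** *Every pair of pointed polyhedral cones satisfies $\operatorname{card}[\Gamma(P,Q)]\le1+B(P,Q)/2$. For every integer $r\ge1$, there are pointed polyhedral cones of dimension $3r$ in $\mathbb R^{6r}$ with $\operatorname{card}[\Gamma(P,Q)]\ge B(P,Q)/3$.*

**Theorem 1.4** *Fix $\delta\in\,]0,1[$. Let $p$ be large enough and $n\ge p-(1-\delta)p/\log_2\ln p$. Then $\mathbb R^n$ contains a ray $\vec v$ and a pointed cone $P$ with exactly $p$ extreme rays such that*
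$$\operatorname{card}[\Gamma(P,\vec v)]\ge(1-1/p)\,2^p-1.$$

The right-hand side of (4) is less than $2^p$, so (4) is asymptotically exact in this range.

The paper is organized as follows:

- Section 2 proves the two upper bounds.
- Section 3 introduces the centered index sets of a matrix, which describe the equilibrium points of a polyhedron.
- Section 4 builds a matrix with $p$ columns and about $p/\log_2\ln p$ fewer rows, for which almost every index set is centered.
- Section 5 turns each pair of centered sets into many different critical angles.
- Section 6 derives the three lower bounds and a consequence for cone-constrained eigenvalues.

### 1.1 Two benchmark examples

**Example 1.5** For the nonnegative orthant and the Schur cone in $\mathbb R^5$, the estimate (3) equals $2192$. Table 1 of Seeger and Sossa (2016) shows that there are only nine critical angles.

**Example 1.6** Let $P=G(\mathbb R^p_+)$ and $Q=H(\mathbb R^q_+)$, where $G$ and $H$ have orthonormal columns. The cosines of the critical angles are the Pareto singular values of $G^TH$, whose maximal number was determined by Seeger and Sossa (2023). Each pair of nonzero faces leads to an ordinary symmetric eigenvalue problem, of which one needs a positive eigenvector. Two positive vectors are never orthogonal, so a pair of faces yields at most one angle. The resulting maximum is $(2^p-1)(2^q-1)$.

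We know of no published lower bound for $M(p,q)$ of larger order than $2^{p+q}$. To go beyond that order, an average pair of faces must carry an unbounded number of critical angles.

## 2 Upper bounds for the angular spectrum

We begin by keeping track of signs in the facial argument of Seeger and Sossa (2016, Theorem 7.1).

**Lemma 2.1** *Let $F\subseteq P$ and $E\subseteq Q$ be pointed closed convex cones. The critical pairs of $(P,Q)$ lying in $\operatorname{ri}F\times\operatorname{ri}E$ form at most $\min\{\dim F,\dim E\}$ angles different from $\pi/2$.*

*Proof* Let $(u,v)$ be such a pair, with $\lambda:=\langle u,v\rangle\ne0$. The linear form $\langle v-\lambda u,\cdot\rangle$ is nonnegative on $F$ and vanishes at $u\in\operatorname{ri}F$. Hence it vanishes on $\operatorname{span}F$. Similarly, $u-\lambda v$ is orthogonal to $\operatorname{span}E$.

Let $T:\operatorname{span}F\to\operatorname{span}E$ be the restriction of the orthogonal projector. Then $Tu=\lambda v$ and $T^*v=\lambda u$, so $|\lambda|$ is a positive singular value of $T$. A multiple singular value accounts for at most two values of $\lambda$. A simple one determines $u$ and $v$ up to sign, and pointedness leaves at most one choice for each sign. Thus $\lambda$ takes at most $\operatorname{rank}T$ values. □

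**Proposition 2.2** *The upper bounds in Theorems 1.2 and 1.3 hold.*

*Proof* For Theorem 1.3, apply Lemma 2.1 to all pairs of nonzero faces and add the possible angle $\pi/2$.

For Theorem 1.2, suppose that $p\le q$. By Carathéodory's theorem, a nonzero vector of $P$ lies in the relative interior of a cone spanned by linearly independent generators of $P$. The same holds for $Q$. Such cones are pointed, so
$$\operatorname{card}[\Gamma(P,Q)]\le1+\sum_{k=1}^p\sum_{l=1}^q\binom pk\binom ql k=1+p2^{p-1}(2^q-1)\le p2^{p+q-1}.\qquad\square$$

## 3 Centered index sets

Write $[p]=\{1,\dots,p\}$ and let $\mathbf 1$ denote a vector of ones. Inequalities between vectors are componentwise. For a $d\times p$ matrix $A=[a_1,\dots,a_p]$ and $J\subseteq[p]$, let $A_J$ be the submatrix with columns indexed by $J$. We call $J$ *independent* if these columns are linearly independent.

**Definition 3.1** Let $c\in\mathbb R^p$ with $c>0$. An independent set $J$ is *centered* for $(A,c)$ if there is a vector $y\in\mathbb R^J$ with $y>0$ such that $w:=A_Jy$ satisfies
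$$\langle a_i,w\rangle=c_i\quad(i\in J),\qquad\langle a_i,w\rangle<c_i\quad(i\notin J). \tag{5}$$
The family of centered sets is denoted by $\mathcal S(A,c)$, and $\mathcal S(A):=\mathcal S(A,\mathbf 1)$.

The empty set is centered, with $w=0$. In general, $w$ belongs to a face of the polyhedron $\{w:A^Tw\le c\}$ and also to the normal cone of that face. For $J\neq\emptyset$, it is an equilibrium point with respect to the origin, cf. Domokos et al. (2018). Polytopes having such a point on every face are the perfectly centered polytopes of Fukuda and Weibel (2007). The inequalities in (5) are also a one-sided form of the sparse recovery condition of Fuchs (2004).

The equalities in (5) force $y=(A_J^TA_J)^{-1}c_J$. Hence $\|w\|^2=\langle c_J,y\rangle=f_J(c)$, where
$$f_J(c):=\langle c_J,(A_J^TA_J)^{-1}c_J\rangle,\qquad f_\emptyset:=0.$$
Given a second matrix $A'$, we mark the corresponding objects with a prime. A pair $(c,c')$ is called *separating* if the numbers $f_J(c)+f'_{J'}(c')$ are distinct for distinct pairs $(J,J')$ of independent sets.

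**Lemma 3.2** *The following statements hold.*

(a) *A centered set remains centered after a sufficiently small perturbation of $(A,c)$.*

(b) *If $d\le e\le p$, then some $e\times p$ matrix $\tilde A$ of rank $e$ satisfies $\mathcal S(\tilde A)\supseteq\mathcal S(A)$.*

(c) *For a block diagonal matrix, a union of centered sets, one from each block, is centered. For an identity matrix, every set is centered.*

(d) *The separating pairs form an open dense set.*

*Proof* Independence is an open condition, $y$ and $w$ depend continuously on $(A,c)$, and all the inequalities are strict. This gives (a). For (b), append zero rows to $A$, perturb the result to full rank, and use (a). Statement (c) follows from the definition.

Finally, $f_J$ is a positive definite quadratic form in the variables $c_i$, $i\in J$, and involves no other variable. The polynomials $f_J(c)+f'_{J'}(c')$ are therefore pairwise different, which proves (d). □

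## 4 Matrices with almost all index sets centered

We want as many more columns than rows as possible, while keeping almost every index set centered. The construction has two layers. The first uses the polynomial matrices of DeVore (2007) and the usual coherence argument from sparse recovery. It takes care of small index sets only.

**Lemma 4.1** *Let $s\ge3$ be a prime and $\ell\le s^3$. There is an $s^2\times\ell$ matrix $\Phi$ such that every $T\subseteq[\ell]$ with $|T|<s/2$ belongs to $\mathcal S(\Phi)$.*

*Proof* Choose $\ell$ different polynomials of degree at most two over the field $\mathbb F_s$. Let the columns $\phi_1,\dots,\phi_\ell$ be the indicator vectors of their graphs in $\mathbb F_s^2$. Then $\|\phi_k\|^2=s$ and $0\le\langle\phi_k,\phi_l\rangle\le2$ for $k\ne l$.

Thus $\Phi_T^T\Phi_T=sI+D$, where $D$ is entrywise nonnegative and has row sums less than $s$. In particular, $T$ is independent. The map $y\mapsto(\mathbf 1-Dy)/s$ is a contraction in the maximum norm and sends $[0,1/s]^T$ into $]0,1/s]^T$. Its fixed point satisfies $y>0$ and $\Phi_T^T\Phi_Ty=\mathbf 1$. For $k\notin T$, one has $\langle\phi_k,\Phi_Ty\rangle\le2|T|/s<1$. □

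The second layer replaces each column by a block of $b$ columns. The original column matters only when its whole block is selected, which happens with probability $2^{-b}$ for a random index set. This use of blocks is borrowed from the tribes function of Ben-Or and Linial (1985). The replacement preserves the difference between the numbers of columns and rows.

**Lemma 4.2** *Let $\Phi$ be a $d\times\ell$ matrix and $b\ge2$. There is a matrix $A$ with $d+(b-1)\ell$ rows, and columns indexed by $[\ell]\times[b]$, such that $J\in\mathcal S(A)$ whenever*
$$T(J):=\{k\in[\ell]:\{k\}\times[b]\subseteq J\}$$
*belongs to $\mathcal S(\Phi)$.*

*Proof* Let $\zeta_1,\dots,\zeta_b\in\mathbb R^{b-1}$ be the vertices of a regular simplex, with $\langle\zeta_i,\zeta_j\rangle=\delta_{ij}-1/b$. Up to a scalar, their only linear relation is $\sum_i\zeta_i=0$. For $\eta>0$, define
$$a_{k,i}:=(\eta\phi_k;\,0,\dots,0,\zeta_i,0,\dots,0)\in\mathbb R^d\times(\mathbb R^{b-1})^\ell,$$
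with $\zeta_i$ in the $k$th copy of $\mathbb R^{b-1}$. Fix $J$ with $T:=T(J)\in\mathcal S(\Phi)$. There are finitely many such $J$, so it suffices to prove that $J$ is centered for all small $\eta$.

Consider a linear relation among the columns indexed by $J$, and extend its coefficients by zero. They must be constant on each block, so they vanish on blocks not contained in $J$. The first component then gives a relation among the $\phi_k$, $k\in T$, which must be trivial. Hence $J$ is independent.

Let $j_k$ be the number of elements of $J$ in the $k$th block, and let $R:=\{k:0<j_k<b\}$. We seek $y$ with the constant value $t_k/j_k$ on these $j_k$ elements, and put $t_k=0$ when $j_k=0$. With $w=A_Jy$ and $h:=\eta^2\sum_kt_k\phi_k$, one has
$$\langle a_{k,i},w\rangle=\begin{cases}\langle\phi_k,h\rangle+t_k(1/j_k-1/b)&\text{if }(k,i)\in J,\\ \langle\phi_k,h\rangle-t_k/b&\text{if }(k,i)\notin J.\end{cases} \tag{6}$$
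Take as unknowns $\tau_k:=\eta^2t_k$ for $k\in T$, and $t_k$ for $k\in R$. Then $h=\Phi_T\tau+\eta^2\Phi_Rt_R$, and the equalities in (5) become
$$\langle\phi_k,h\rangle=1\quad(k\in T),\qquad\langle\phi_k,h\rangle+t_k(1/j_k-1/b)=1\quad(k\in R).$$

At $\eta=0$, this square linear system is block triangular with invertible diagonal blocks. Since $T$ is centered, its solution satisfies $\tau>0$ and $\langle\phi_k,h\rangle<1$ for all $k\notin T$. The second group of equations then gives $t_R>0$. These strict inequalities persist for small $\eta>0$. Hence $y>0$, and the second line of (6) is less than $1$. □

**Proposition 4.3** *There are positive integers $r_p$, with $r_p\sim p/\log_2\ln p$, such that for all large $p$ some $(p-r_p)\times p$ matrix $A$ satisfies*
$$|\mathcal S(A)|\ge(1-1/p)\,2^p.$$
*Moreover, $\mathcal S(A)$ contains all singletons.*

*Proof* By Bertrand's postulate, there is a prime $s$ with $4\ln p\le s\le8\ln p$. Put
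$$\kappa:=\lceil\ln s\rceil,\qquad\ell:=\kappa s^2,\qquad b:=\lceil\log_2(16\kappa s)\rceil,\qquad g:=\lfloor p/(b\ell)\rfloor.$$
Apply Lemma 4.2 to the matrix of Lemma 4.1. The resulting matrix $A_0$ has $b\ell$ columns and $b\ell-(\ell-s^2)$ rows.

For a uniformly random set $J$ of columns of $A_0$, the variable $X:=|T(J)|$ is binomial with parameters $\ell$ and $2^{-b}$. The set $J$ is centered if $X<s/2$. Since $\ell2^{-b}\le s/16$, Markov's inequality gives
$$\operatorname{Prob}[X\ge s/2]\le2^{-s}\,\mathbb E[4^X]=2^{-s}(1+3\cdot2^{-b})^\ell\le2^{-s}e^{3s/16}\le e^{-s/2}\le p^{-2}.$$

Let $A$ be block diagonal, with $g$ copies of $A_0$ and an identity matrix of order $p-gb\ell$. By Lemma 3.2(c), a random subset of $[p]$ fails to be centered with probability at most $g/p^2\le1/p$. Singletons contain no full block of size $b$, so they are centered.

The number of columns of $A$ exceeds its number of rows by $r_p:=g\ell(1-1/\kappa)$. As $p\to\infty$, one has $\kappa\to\infty$, $b\ell=o(p)$ and $b\sim\log_2\ln p$. Hence $r_p\sim p/b\sim p/\log_2\ln p$. □

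## 5 From centered sets to critical angles

For a $d\times p$ matrix $A$ and a linear subspace $L\subseteq\mathbb R^p$, define the polyhedral cone
$$K(A,L):=\{(x,w)\in L\times\mathbb R^d:A^Tw\le x\}.$$
Its slices at points $x$ close to $c$ inherit the centered sets of $(A,c)$. We choose a basis of $L$ made of such points and declare it orthonormal. Each basis vector then gives a separate family of critical pairs.

**Theorem 5.1** *Let $A$ and $A'$ have sizes $d\times p$ and $d'\times q$. Let $(c,c')$ be a separating pair of positive vectors. Let $L\subseteq\mathbb R^p$ and $L'\subseteq\mathbb R^q$ be $r$-dimensional subspaces containing $c$ and $c'$, respectively. Then there are cones $P,Q$ in $\mathbb R^{2r+d+d'}$, linearly isomorphic to $K(A,L)$ and $K(A',L')$, such that*
$$\operatorname{card}[\Gamma(P,Q)]\ge r\,|\mathcal S(A,c)|\,|\mathcal S(A',c')|.$$

*Proof* *Step 1: the cones.* Every nonempty open subset of a vector space contains a basis. By Lemma 3.2(a) and (d), there are bases $c^1,\dots,c^r$ of $L$ and $c'^1,\dots,c'^r$ of $L'$, made of positive vectors, such that each $(c^j,c'^j)$ is separating and
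$$\mathcal S(A,c)\subseteq\mathcal S(A,c^j),\qquad\mathcal S(A',c')\subseteq\mathcal S(A',c'^j).$$
Let $C$ and $C'$ be the matrices having these bases as columns. Fix $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ with distinct entries in $]0,1[$, and put
$$U:=\begin{bmatrix}I\\0\end{bmatrix},\qquad V:=\begin{bmatrix}\Sigma\\(I-\Sigma^2)^{1/2}\end{bmatrix}.$$
Then $U^TU=V^TV=I$ and $U^TV=\Sigma$. For $\varepsilon>0$, define in $\mathbb R^{2r}\times\mathbb R^d\times\mathbb R^{d'}$
$$P:=\{(Uz,w,0):A^Tw\le\varepsilon Cz\},\qquad Q:=\{(Vz',0,w'):A'^Tw'\le\varepsilon C'z'\}.$$
The injective linear map $(\varepsilon Cz,w)\mapsto(Uz,w,0)$ sends $K(A,L)$ onto $P$, and similarly for $Q$.

*Step 2: a reduced eigenvalue problem.* Fix $j\in[r]$, $J\in\mathcal S(A,c)$ and $J'\in\mathcal S(A',c')$. Let $C_{[J]}$ consist of the rows of $C$ indexed by $J$, and put
$$H:=C_{[J]}^T(A_J^TA_J)^{-1}C_{[J]},$$
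with $H=0$ if $J=\emptyset$. Define $H'$ similarly. Consider the symmetric definite pencil
$$\begin{bmatrix}0&\Sigma\\\Sigma&0\end{bmatrix}\begin{bmatrix}z\\z'\end{bmatrix}=\lambda\begin{bmatrix}I+\varepsilon^2H&0\\0&I+\varepsilon^2H'\end{bmatrix}\begin{bmatrix}z\\z'\end{bmatrix}. \tag{7}$$
At $\varepsilon=0$, the number $\sigma_j$ is a simple eigenvalue, with eigenvector $(e_j,e_j)$. This eigenpair extends analytically in $\varepsilon^2$. Since $\langle e_j,He_j\rangle=f_J(c^j)$, first-order perturbation gives
$$\lambda=\sigma_j-\frac{\sigma_j}{2}\big(f_J(c^j)+f'_{J'}(c'^j)\big)\varepsilon^2+O(\varepsilon^4). \tag{8}$$
In particular, $\lambda>0$ for small $\varepsilon$. By (7), both $\langle z,(I+\varepsilon^2H)z\rangle$ and $\langle z',(I+\varepsilon^2H')z'\rangle$ equal $\langle z,\Sigma z'\rangle/\lambda$. We scale the eigenvector by a positive factor so that this common value is $1$. It still tends to $(e_j,e_j)$.

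*Step 3: criticality.* Define $y\in\mathbb R^p$ by $y_J:=(A_J^TA_J)^{-1}C_{[J]}z$ and $y_i:=0$ for $i\notin J$. Define $y'$ similarly, and set
$$u:=(Uz,\varepsilon Ay,0),\qquad v:=(Vz',0,\varepsilon A'y').$$
Since $Cz\to c^j$, the set $J$ is centered for $(A,Cz)$ when $\varepsilon$ is small. Hence $y\ge0$ and $A^TAy\le Cz$, so $u\in P$. Likewise, $y'\ge0$ and $v\in Q$.

One has $C^Ty=Hz$ and $\|Ay\|^2=\langle z,Hz\rangle$, and similarly with primes. The normalization therefore gives $\|u\|=\|v\|=1$ and $\langle u,v\rangle=\lambda$. For any $\tilde u=(U\tilde z,\tilde w,0)\in P$, the first row of (7) yields
$$\begin{aligned}\langle v-\lambda u,\tilde u\rangle&=\langle\Sigma z'-\lambda z,\tilde z\rangle-\lambda\varepsilon\langle Ay,\tilde w\rangle\\&=\lambda\varepsilon^2\langle C^Ty,\tilde z\rangle-\lambda\varepsilon\langle y,A^T\tilde w\rangle\\&=\lambda\varepsilon\,\langle y,\varepsilon C\tilde z-A^T\tilde w\rangle\;\ge\;0.\end{aligned}$$
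Thus $v-\lambda u\in P^*$. The second row of (7) gives $u-\lambda v\in Q^*$ in the same way. Hence $\arccos\lambda\in\Gamma(P,Q)$.

*Step 4: the angles are distinct.* Consider two different triples $(j,J,J')$. If their first entries differ, then the constant terms in (8) differ. Otherwise the coefficients of $\varepsilon^2$ differ, because $(c^j,c'^j)$ is separating. There are finitely many triples, so one sufficiently small $\varepsilon$ serves for all of them and makes all the values of $\lambda$ distinct. □

## 6 Lower bounds for the angular spectrum

We first treat simplicial cones.

*Proof of Theorem 1.2* Only the lower bound remains. Let $m$ be large and $r:=\min\{r_p,r_q\}$. Proposition 4.3 and Lemma 3.2(b) provide matrices $A$ and $A'$ of full row rank, of sizes $(p-r)\times p$ and $(q-r)\times q$, with
$$|\mathcal S(A)|\ge(1-1/p)2^p,\qquad|\mathcal S(A')|\ge(1-1/q)2^q.$$
Choose a separating pair $(c,c')$ so close to $(\mathbf 1,\mathbf 1)$ that all these sets remain centered. Since $r\ge1$, we may also require $c\notin\operatorname{Im}A^T$ and $c'\notin\operatorname{Im}A'^T$.

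Let $L$ be a complement of $\operatorname{Im}A^T$ in $\mathbb R^p$ containing $c$, and choose $L'$ similarly. Both have dimension $r$. The map $(x,w)\mapsto x-A^Tw$ is a linear bijection from $L\times\mathbb R^{p-r}$ onto $\mathbb R^p$, and it sends $K(A,L)$ onto $\mathbb R^p_+$. Likewise, $K(A',L')$ is isomorphic to $\mathbb R^q_+$.

Theorem 5.1 now gives simplicial cones in $\mathbb R^{p+q}$, with $p$ and $q$ generators, such that
$$\operatorname{card}[\Gamma(P,Q)]\ge r\,(1-1/p)(1-1/q)\,2^{p+q}.$$
The function $t\mapsto t/\log_2\ln t$ is eventually increasing, so $r\ge(1-o(1))\,m/\log_2\ln m$. □

**Remark 6.1** In this example, the vector $u$ attached to $J$ is a positive combination of exactly the generators indexed by $[p]\setminus J$. Consequently, in the enumeration algorithm of Seeger and Sossa (2016, Section 7), a proportion at least $1-2/m$ of all configurations of index sets are successful. Each of these contributes at least $r$ angles.

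For the facial estimate, one may use cones over polygons.

*Proof of Theorem 1.3* Let $N\ge3$, and let $A_0$ be the $2\times N$ matrix with columns $(\cos(2\pi i/N),\sin(2\pi i/N))$. The polygon $\{w:A_0^Tw\le\mathbf 1\}$ is regular. Its center, edge midpoints and vertices show that the empty set, the singletons and the cyclically consecutive pairs are centered. These are $2N+1$ sets.

Let $A=A'$ be block diagonal with $r$ copies of $A_0$. Choose a separating pair $(c,c')$ close enough to $(\mathbf 1,\mathbf 1)$ to preserve these centered sets in every block. Write $c=(c_{(1)},\dots,c_{(r)})$ according to the blocks, and let
$$L:=\{(t_1c_{(1)},\dots,t_rc_{(r)}):t\in\mathbb R^r\}.$$
Define $L'$ similarly. Then $K(A,L)$ is isomorphic to the product of the $r$ cones
$$\{(t,w)\in\mathbb R\times\mathbb R^2:A_0^Tw\le t\,c_{(k)}\},\qquad k\in[r].$$
Adding the inequalities shows that $t\ge0$, and $t=0$ forces $w=0$. Each factor is thus a pointed cone over an $N$-gon. The same holds for $K(A',L')$. Theorem 5.1 gives pointed cones of dimension $3r$ in $\mathbb R^{6r}$ with
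$$\operatorname{card}[\Gamma(P,Q)]\ge r(2N+1)^{2r}. \tag{9}$$

Each factor has $1,N,N,1$ faces of dimensions $0,1,2,3$, and the faces of a product are the products of faces. Therefore
$$B(P,Q)=2(2N+2)^{2r}\,\mathbb E[\min\{Y,Y'\}],$$
where $Y,Y'$ are the dimensions of two independent uniformly random faces, the zero face included. As $N\to\infty$, the law of $Y-r$ tends to the binomial law with parameters $r$ and $1/2$. That law is not concentrated at one point, so $\mathbb E[\min\{Y,Y'\}]$ tends to a limit strictly smaller than $3r/2$. Together with (9), this gives $\operatorname{card}[\Gamma(P,Q)]\ge B(P,Q)/3$ for large $N$. □

**Example 6.2** Take $N=3$ and $r=2$ in (9). One gets two simplicial cones in $\mathbb R^{12}$, with six generators each and at least $2\cdot7^4=4802$ critical angles. Cones with six orthogonal generators have at most $63^2=3969$.

The case of a ray requires only Proposition 4.3.

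*Proof of Theorem 1.4* For large $p$ one has $n\ge p-r_p+1$, so it suffices to work in $\mathbb R^{p-r_p}\times\mathbb R$. Let $A$ be as in Proposition 4.3. By Lemma 3.2(a) and (d), choose $c>0$ such that $\mathcal S(A)\subseteq\mathcal S(A,c)$ and the numbers $f_J(c)$ are distinct. Let $P$ be generated by the vectors $g_i:=(a_i,c_i)$, and let $v:=(0,1)$. The cone $P$ is pointed because $c>0$.

Let $J\in\mathcal S(A,c)$ be nonempty, take $y,w$ as in Definition 3.1, and put $f:=f_J(c)>0$. Then $\sum_{i\in J}y_ig_i=(w,f)$ has squared norm $f+f^2$. Let $u$ be its normalization. One has
$$\lambda:=\langle u,v\rangle=\sqrt{\frac f{1+f}},\qquad\langle v-\lambda u,g_i\rangle=\frac{c_i-\langle a_i,w\rangle}{1+f}\ge0\quad(i\in[p]). \tag{10}$$
Since $u-\lambda v$ is orthogonal to $v$, the pair $(u,v)$ is critical. Different sets $J$ give different values of $\lambda$, which proves the count.

Finally, the inequality in (10) is strict exactly when $i\notin J$. Taking singletons for $J$ shows that the $g_i$ span $p$ different extreme rays. □

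The construction also applies to symmetric eigenvalue complementarity problems. Following Seeger and Torki (2003), a number $\mu$ is an *eigenvalue of a matrix $S$ relative to a cone $P$* if some nonzero $u\in P$ satisfies $Su-\mu u\in P^*$ and $\langle u,Su-\mu u\rangle=0$. For a simplicial cone with $p$ generators, counting eigenvalues face by face gives the upper bound $p2^{p-1}$.

**Corollary 6.3** *There are a symmetric matrix of order $p$ and a simplicial cone in $\mathbb R^p$ relative to which the matrix has at least $(1-o(1))\,p2^p/\log_2\ln p$ eigenvalues.*

*Proof* Take $q=p$ in the proof of Theorem 1.2, and keep the triples $(j,J,J')$ with $J'=\emptyset$. Identify $\operatorname{span}P$ isometrically with $\mathbb R^r\times\mathbb R^{p-r}$, and let $S:=\operatorname{diag}(\Sigma^2,0)$. Since $H'=0$, equation (7) gives $\Sigma z=\lambda z'$. The projection of $v$ onto $\operatorname{span}P$ is therefore $(\Sigma z',0)=Su/\lambda$. By criticality, $Su-\lambda^2u$ belongs to $P^*$ and is orthogonal to $u$. The numbers $\lambda^2$ take at least $r_p(1-1/p)2^p$ different values. □

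**Remark 6.4** The two sides of Theorem 1.2 differ by a factor of order $\ln\ln m$, and we do not determine whether this factor can be removed. By Theorem 5.1, it would suffice to find $(p-r)\times p$ matrices, with $r$ proportional to $p$, for which a fixed positive proportion of all index sets are centered. The lower bound in Theorem 1.2 also leaves open the case of ambient dimension smaller than $p+q$.

## References

Barbarino G, Gillis N, Sossa D (2025) Computing cone-constrained singular values of matrices. arXiv:2504.04069

Ben-Or M, Linial N (1985) Collective coin flipping, robust voting schemes and minima of Banzhaf values. In: Proceedings of the 26th IEEE Symposium on Foundations of Computer Science, pp 408–416

de Oliveira W, Sessa V, Sossa D (2023) Computing critical angles between two convex cones. arXiv:2310.00081

DeVore RA (2007) Deterministic constructions of compressed sensing matrices. J Complexity 23:918–925

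Domokos G, Kovács F, Lángi Z, Regős K, Varga PT (2018) Balancing polyhedra. arXiv:1810.05382

Fuchs J-J (2004) On sparse representations in arbitrary redundant bases. IEEE Trans Inf Theory 50:1341–1344

Fukuda K, Weibel C (2007) $f$-vectors of Minkowski additions of convex polytopes. Discrete Comput Geom 37:503–516

Iusem A, Seeger A (2005) On pairs of vectors achieving the maximal angle of a convex cone. Math Program 104:501–523

Seeger A, Sossa D (2016) Critical angles between two convex cones I. General theory. TOP 24:44–65

Seeger A, Sossa D (2023) Singular value problems under nonnegativity constraints. Positivity 27:46

Seeger A, Torki M (2003) On eigenvalues induced by a cone constraint. Linear Algebra Appl 372:181–206
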